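\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper, hscale=0.75, vscale=0.79]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain} \newtheorem{thm}{Theorem}
\theoremstyle{plain} \newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark} \newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\crit}{C}
\DeclareMathOperator{\sign}{sign}
\newcommand{\err}[1]{\mathcal{E}({#1})}
\newcommand{\errMin}{\mathcal{E}^{\ast}}
\newcommand{\critMin}{\mathrm{C}^{\ast}}
\newcommand{\exx}{\mathbf{E}}
\newcommand{\prr}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\loss}{\mathsf{L}}

\begin{document}

\title{\textbf{A Short Proof of Criterion Collapse under Surrogate Losses}}
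\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main collapse result of Holland (2024): if a sequence of scores minimizes an increasing, differentiable optimized certainty equivalent (OCE) of a calibrated convex margin loss, then its error probability converges to the Bayes error. We overwrite each score on the set where its sign is wrong, take one limit, and use the fact that a derivative vanishes at a minimum. No calibration theory is invoked, and the assumption that optimal thresholds exist is removed.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Training a classifier involves two design choices: a \emph{loss} that scores individual predictions, and a \emph{criterion} that reduces the loss distribution to a number. When the criterion is the mean, the outcome is well understood. Minimizing any of the standard convex surrogate losses over all measurable functions also minimizes the error probability \citep{lugosi2004,zhang2004,bartlett2006}.

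Can a criterion that stresses large losses lead somewhere else? For exact minimizers of distributionally robust objectives, \citet[Thm.~2]{hu2018} gave a largely negative answer. \citet{holland2024} studied the phenomenon under the name ``criterion collapse.'' The main result of that work shows that collapse is unavoidable, even along minimizing sequences, for a large class of optimized certainty equivalents \citep{bental2007} that includes positive-tilted ERM \citep{li2021}.

The difficulty is that an OCE contains a threshold which is re-optimized for each score, so the effective loss changes along the sequence. The original proof, which is the only one we know of, attaches to each threshold the $\psi$-transform of \citet{bartlett2006}, namely the biconjugate of a gap between two optimal conditional risks. It imports the excess risk bound and several structural properties of this transform, localizes the optimal thresholds, and proves that the transform is continuous in the threshold.

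In this work, we replace that apparatus with a direct comparison between two scores. The data distribution enters the comparison through just two probabilities, whose difference is the excess error. We fix notation in \S\ref{sec:prelim}, and then state the theorem and describe the idea in \S\ref{sec:unavoidable}. The companion result on non-monotonic criteria is covered briefly in \S\ref{sec:avoidable}. Complete proofs, which rely on no cited result, are in \S\ref{sec:proofs}.

\section{Collapse under Surrogate Losses}\label{sec:collapse}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Scores and error probability}
Let $(\X,\Y)$ have an arbitrary distribution on $\XX \times \{-1,1\}$, and let $\Sc$ be the set of all measurable scores $s:\XX \to \RR$. A score $s$ induces the classifier $\sign(s)$, with the convention $\sign(0)=1$. We write $\err{h} := \prr\{h(\X) \neq \Y\}$ for the error probability of a classifier $h$, and $\errMin := \inf_{s \in \Sc}\err{\sign(s)}$. Put
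\begin{align*}
m(x) := \exx[\Y \mid \X = x], \qquad g(x) := \sign(m(x)).
\end{align*}
Since $\err{h} = (1-\exx[m(\X)h(\X)])/2$, the Bayes classifier $g$ satisfies $\err{g} = \errMin$.

\paragraph{Surrogate loss and criterion}
Throughout, $\phi:\RR \to [0,\infty)$ is convex and is differentiable at $0$, with $\phi'(0)<0$. The random loss of a score is $\loss_{\phi}(s) := \phi(\Y s(\X))$. Given a convex, non-decreasing $\rho:\RR \to \RR$ with $\rho(0)=0$ and $1 \in \partial\rho(0)$, the OCE criterion and its optimal value are
\begin{align}\label{eqn:oce}
\crit(s) := \inf_{\theta \in \RR}\big[\theta + \exx[\rho(\loss_{\phi}(s)-\theta)]\big], \qquad \critMin := \inf_{s \in \Sc}\crit(s).
\end{align}
Because $\rho(u) \geq u$, the criterion is well defined with values in $[0,\infty]$. Taking $s=0$ and $\theta=\phi(0)$ shows that $\critMin \leq \phi(0) < \infty$.

\subsection{Why is collapse unavoidable?}\label{sec:unavoidable}

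The following is Proposition 10 in the arXiv version of \citet{holland2024}, written in terms of scores. The original also assumes that the infimum over $\theta$ in (\ref{eqn:oce}) is always attained, which we do not need.

\begin{thm}[Collapse of increasing OCE criteria]\label{thm:main}
Let $\rho$ in (\ref{eqn:oce}) be strictly increasing and differentiable. For every sequence $(s_{n})$ in $\Sc$, we have
\begin{align*}
\crit(s_{n}) \to \critMin \implies \err{\sign(s_{n})} \to \errMin.
\end{align*}
In particular, every minimizer $s$ of $\crit$ over $\Sc$ satisfies $\err{\sign(s)} = \errMin$.
\end{thm}

To see the idea, suppose that a score $s$ and a threshold $\theta$ are exactly optimal, and let $f(u) = \theta + \rho(\phi(u)-\theta)$. Split the event that $\sign(s)$ and $g$ disagree according to which of them is correct. If $g$ is correct with probability $p$ and $\sign(s)$ with probability $q$, then the excess error is $p-q$. By convexity, $s$ pays at least $(p+q)f(0)$ on this event, while the score $tg$ would pay exactly $pf(t)+qf(-t)$. Since $s$ cannot be improved, the latter expression is smallest at $t=0$. Its derivative there is $(p-q)f'(0)$, and so $p=q$. The proof in \S\ref{sec:proof_main} applies this argument to the limits of $p$, $q$ and $f$ along a subsequence.

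\begin{rmk}[Ideas taken from earlier work]
Absorbing $\rho$ and $\theta$ into a modified margin loss, holding $\theta$ fixed while comparing scores, and extracting a convergent subsequence of thresholds all come from \citet{holland2024}. Using the tangent at zero to control wrongly signed scores, and the slope at zero to improve on them, goes back to the pointwise analysis of convex losses in \citet[Thm.~2]{bartlett2006}. The simplification here is to use a single value of $t$ on the whole disagreement set, and to take the limit before varying $t$. No optimal conditional risk is ever formed, so we need no interchange of infimum and expectation, no convexification, and no continuity property of an optimal value.
\end{rmk}

\begin{rmk}[Differentiability of $\rho$]
This assumption cannot be dropped. Let $\rho(u) = \max\{u/2,2u\}$, let $\XX$ be a single point, and let $\prr\{\Y=1\}=3/5$. Use $\rho(u) \geq 5u/6$ when $\Y=1$, and $\rho(u) \geq 5u/4$ when $\Y=-1$. This gives $\crit(s) \geq (\phi(s)+\phi(-s))/2 \geq \phi(0)$, so $\critMin = \phi(0)$. The scores $s_{n}=-1/n$ satisfy $\crit(s_{n}) \leq \max\{\phi(1/n),\phi(-1/n)\} \to \critMin$, yet their error probability is $3/5$, whereas $\errMin = 2/5$.
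\end{rmk}

\subsection{Escaping collapse without monotonicity}\label{sec:avoidable}

For completeness, we also cover the contrasting result of \citet[Prop.~13]{holland2024}. Let $\widetilde{\rho}:\RR \to [0,\infty)$ be continuous and vanish exactly at $0$, as all the functions considered there do, and set $\widetilde{\rho}(\infty) := \infty$. The inner and outer loss-restraining criteria are
\begin{align*}
\crit_{\textup{inn}}(s;\theta) := \widetilde{\rho}(\exx[\loss_{\phi}(s)]-\theta), \qquad \crit_{\textup{out}}(s;\theta) := \exx[\widetilde{\rho}(\loss_{\phi}(s)-\theta)].
\end{align*}

\begin{prop}[No collapse under loss-restraining criteria]\label{prop:avoid}
Let $\errMin=0$, let $\phi$ be non-increasing, and set $\theta := \phi(-1) > 0$. If $s$ minimizes either $\crit_{\textup{inn}}(\cdot;\theta)$ or $\crit_{\textup{out}}(\cdot;\theta)$ over $\Sc$, then $\err{\sign(s)} > \errMin$.
\end{prop}

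\noindent The original proof uses a separate construction for each criterion. We only observe that Holland's sign flip for the outer criterion settles the inner one as well.

\section{Concluding Remarks}

We have seen that collapse of increasing OCE criteria reduces to a first-order optimality condition in one real variable. The argument also isolates the role of model capacity. The richness of $\Sc$ is needed only to overwrite a score with a multiple of the Bayes classifier wherever their signs differ. Any model that is to escape collapse under these criteria must therefore fail to be closed under this operation.

\appendix

\section{Additional Notes}

\paragraph{Relation to the $\psi$-transform}
Step 1 of the proof below establishes from scratch an inequality which implies the classical bound for convex losses. Dropping indices, add $(1-p-q)(f(t)+f(-t))/2 \geq (1-p-q)f(0)$ to (\ref{eqn:key}). With $\Delta := p-q$, this gives
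\begin{align*}
\delta \geq f(0) - \inf_{t \in \RR}\left[\frac{1+\Delta}{2}f(t) + \frac{1-\Delta}{2}f(-t)\right],
\end{align*}
and the right-hand side is $\psi(\Delta)$ in the notation of \citet[Thm.~2]{bartlett2006}. We do not use this consequence.

\paragraph{Further references}
\citet{kanamori2012} prove consistency for a related family of objectives with a jointly optimized threshold, which generalizes the $\nu$-SVM. The passage from $\rho(u)$ to $\rho(u)-u$ used below is the standard link between ``regret'' and ``error'' in \citet{rockafellar2013}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the main theorem}\label{sec:proof_main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $\kappa(u) := \rho(u)-u$ is convex and non-negative, with $\kappa(0)=0$. Define
\begin{align*}
f_{\theta}(u) := \theta + \rho(\phi(u)-\theta) = \phi(u) + \kappa(\phi(u)-\theta),
\end{align*}
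so that $\crit(s) = \inf_{\theta}\exx[f_{\theta}(\Y s(\X))]$. Since $\rho$ is convex and strictly increasing, $f_{\theta}$ is convex and $\rho'>0$ everywhere. The chain rule and $\phi \geq 0$ respectively give
\begin{align}\label{eqn:basic}
f_{\theta}'(0) = \rho'(\phi(0)-\theta)\,\phi'(0) < 0, \qquad f_{\theta} \geq \theta+\rho(-\theta) = \kappa(-\theta) \geq 0.
\end{align}
Suppose that $\crit(s_{n}) \to \critMin$. After discarding finitely many terms, choose $\theta_{n} \in \RR$ such that $\delta_{n} := \exx[f_{\theta_{n}}(\Y s_{n}(\X))] - \critMin$ is finite and tends to $0$. Let $W_{n} := \{x : \sign(s_{n}(x)) \neq g(x)\}$ and
\begin{align*}
p_{n} := \prr\{\X \in W_{n},\ \Y = g(\X)\}, \qquad q_{n} := \prr\{\X \in W_{n},\ \Y \neq g(\X)\}.
\end{align*}
Then $p_{n}-q_{n} = \err{\sign(s_{n})} - \errMin \geq 0$, so it suffices to show that $\limsup_{n}(p_{n}-q_{n})=0$.

\medskip\noindent\emph{Step 1: overwrite the score on $W_{n}$.}
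On $W_{n}$ we have $m s_{n} \leq 0$. As $f_{\theta_{n}}$ lies above its tangent at $0$, on the event $\{\X \in W_{n}\}$ we get
\begin{align*}
\exx[f_{\theta_{n}}(\Y s_{n}(\X)) \mid \X] \geq f_{\theta_{n}}(0) + f_{\theta_{n}}'(0)\,m(\X)s_{n}(\X) \geq f_{\theta_{n}}(0).
\end{align*}
This event thus contributes at least $(p_{n}+q_{n})f_{\theta_{n}}(0)$ to $\exx[f_{\theta_{n}}(\Y s_{n}(\X))] = \critMin+\delta_{n}$. Now replace $s_{n}$ by $tg$ on $W_{n}$, leaving it unchanged elsewhere. The contribution becomes $p_{n}f_{\theta_{n}}(t)+q_{n}f_{\theta_{n}}(-t)$. The new score belongs to $\Sc$, so the full expectation is still at least $\critMin$. Therefore
\begin{align}\label{eqn:key}
p_{n}f_{\theta_{n}}(t) + q_{n}f_{\theta_{n}}(-t) \geq (p_{n}+q_{n})f_{\theta_{n}}(0) - \delta_{n}, \qquad \text{for all } t \in \RR.
\end{align}

\medskip\noindent\emph{Step 2: pass to a limit.}
Take a subsequence along which $p_{n}-q_{n}$ tends to its limit superior, $p_{n} \to p$, $q_{n} \to q$, and $\theta_{n} \to \theta \in [-\infty,\infty]$. If $\theta$ is finite, then $f_{\theta_{n}} \to f_{\theta}$ pointwise, by continuity of $\rho$. If $\theta$ is infinite, take any real $v$ with the sign of $-\theta$. For large $n$ it lies between $0$ and $-\theta_{n}$, so convexity of $\kappa$ and (\ref{eqn:basic}) give
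\begin{align*}
0 \leq \kappa(v) \leq \frac{|v|}{|\theta_{n}|}\,\kappa(-\theta_{n}) \leq \frac{|v|}{|\theta_{n}|}\,(\critMin+\delta_{n}) \to 0.
\end{align*}
Thus $\kappa$ vanishes on that half-line. For each $u$, the half-line eventually contains $\phi(u)-\theta_{n}$, and so $f_{\theta_{n}} \to \phi$ pointwise. In both cases, $f_{\theta_{n}}$ has a pointwise limit $f$ with $f'(0)<0$.

\medskip\noindent\emph{Step 3: differentiate.}
Taking the limit in (\ref{eqn:key}) for each fixed $t$ shows that $t \mapsto pf(t)+qf(-t)$ is minimized at $t=0$. Hence $(p-q)f'(0)=0$, which gives $p-q=0$ as required. The claim about minimizers is the case of a constant sequence.
\end{proof}

\subsection{Proof of the companion result}

\begin{proof}[Proof of Proposition \ref{prop:avoid}]
By convexity, $\theta = \phi(-1) \geq \phi(0)-\phi'(0) > \phi(0) \geq 0$. Since $\errMin=0$, we have $\Y = g(\X)$ almost surely. Hence $\loss_{\phi}(-g)=\theta$ almost surely, and both criteria vanish at the score $-g$. On the other hand, if $\err{\sign(s)}=0$, then $\Y s(\X) \geq 0$ and thus $0 \leq \loss_{\phi}(s) \leq \phi(0) < \theta$ almost surely. Both criteria are positive at such a score, so it minimizes neither.
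\end{proof}

\end{document}
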